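# A short proof of model equivalence for spectral algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velikanov, Panov and Yarotsky (2024) express the generalization error of a spectral algorithm as a quadratic functional of its profile in two data models, Circle and Wishart. Their main theorem states that, for power-law spectra and noisy observations, both functionals are asymptotically equal to a naive one that applies the profile directly to the population eigenvalues. We give a short, self-contained proof. It needs neither a calculus of scaling profiles nor an asymptotic solution of the Marchenko–Pastur equation. The main step is an exact identity that removes the cancellations from the Wishart functional, after which a second-moment bound suffices. The proof works under weaker hypotheses, which also admit gradient flow.

## 1 Introduction

Kernel ridge regression (KRR) and gradient-based training of kernel models are both *spectral algorithms*: they fit each eigendirection of the empirical kernel matrix to a degree $h(\lambda)$ set by its eigenvalue. For KRR with regularization $\eta$ and $N$ samples, the error is governed by an effective regularization $\eta_{\rm eff}$, which is determined from the population eigenvalues $\lambda_l$ by

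$$1=\frac{\eta}{\eta_{\rm eff}}+\frac1N\sum_l\frac{\lambda_l}{\lambda_l+\eta_{\rm eff}}.\tag{1}$$

For general $h$, Velikanov, Panov and Yarotsky (2024), cited below as VPY, obtain explicit loss functionals for a lattice model on the circle and for a model with Gaussian features. Their Theorem 2 shows that, with noise, both reduce to the *Naive Model of Noisy Observations* (NMNO). This theorem is the basis of their universality conjecture, and it is our subject here.

Related work concerns the risk under random design. Li et al. (2024) obtain the naive formula for analytic filters in kernel regression. A preprint of Li et al. (2026), known to us only by its title, addresses Lipschitz filters. Cheng (2026) proves dimension-free deterministic equivalents for analytic filters, and Stark et al. (2026) treat continuous filters in the proportional regime. We know of no proof of VPY's theorem other than the original one.

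*Our contribution.* The new proof has three ingredients, compared with the original argument in Table 1.

**Two negligible quantities.** One lower bound on the naive loss shows that two explicit quantities are negligible. Every error term in either model is bounded by one of them.

**An exact identity.** The signal part of the Wishart functional is a difference of terms of order one, including a singular double integral. We rewrite it as an average of $(1-h)^2$ plus a nonsingular remainder.

**A second-moment bound.** The average is taken with respect to a probability kernel from population to empirical eigenvalues. Its concentration follows from (1) in two lines.

| Step | VPY (Appendices C, D.2, E.3) | This paper |
|---|---|---|
| Comparing errors with the loss | Scaling rules for sums, integrals and double integrals | Inequality (11) |
| Fixed-point equation | Hypergeometric expansion, edge asymptotics, polar parametrization | Not solved; crude bounds suffice |
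| Learning measures | Expansions of three boundary functions | Moment bound (14) |
| Off-diagonal term | Two-variable scaling estimate | Identity (10) |

*Table 1: The steps of the two proofs.*

## 2 Setting

**Spectral algorithms.** The observations are $y_j=f^*(x_j)+\sigma\varepsilon_j$ at $N$ inputs, with independent standard normal $\varepsilon_j$ and fixed $\sigma>0$. Let $\mathbf K$ be the kernel matrix and $\mathbf k(x)=(K(x,x_j))_j$. A profile $h:(0,\infty)\to\mathbb R$, which may depend on $N$, defines

$$\widehat f(x)=\mathbf k(x)^T\mathbf K^{-1}h(\mathbf K/N)\,\mathbf y,\qquad L[h]=\tfrac12\,\mathbb E\|\widehat f-f^*\|^2 .$$

**Population spectrum.** Fix $\nu>1$ and $\kappa>0$. In the Circle model, the kernel eigenvalues and target coefficients are

$$\lambda_l=(|l|+1)^{-\nu},\qquad |c_l|^2=(|l|+1)^{-\kappa-1},\qquad l\in\mathbb Z,$$

and we set $\mu_\lambda=\sum_l\delta_{\lambda_l}$ and $\mu_c=\sum_l|c_l|^2\delta_{\lambda_l}$. The Wishart model uses the continuous measures

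$$\mu_\lambda(dt)=\tfrac1\nu t^{-1-1/\nu}dt,\qquad \mu_c(dt)=\tfrac1\nu t^{\kappa/\nu-1}dt,\qquad 0<t\le1 .$$

In both cases $\mu_c(dt)=t^{(\kappa+1)/\nu}\mu_\lambda(dt)$, and $\|f^*\|^2$ is the mass of $\mu_c$.

**Notation.** Throughout, $N$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$ or on spectral variables. We write $\wedge$ for the minimum and put

$$\tau(\lambda)=\frac{\lambda^{-1/\nu}}{N},\qquad \lambda_-=c_0N^{-\nu},\qquad J=[\lambda_-,3],\qquad H=1+\sup_J|h| .$$

The constant $c_0=c_0(\nu)\in(0,2^{-\nu})$ is chosen in Lemma 3. The Stieltjes transform of a measure $m$ is $G_m(z)=\int m(dx)/(x-z)$.

## 3 The three loss functionals

The theorem compares the following functionals, all introduced by VPY.

**Circle model.** Write $[a_k]_N=\sum_{n\in\mathbb Z}a_{k+Nn}$ and $\widehat\lambda_k=[\lambda_k]_N$. Let $\mathcal K_N=\{-\lfloor N/2\rfloor,\dots,\lceil N/2\rceil-1\}$. Then

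$$2L^{\rm circle}[h]=\sum_{k\in\mathcal K_N}\left[\Big(\frac{\sigma^2}N+[|c_k|^2]_N\Big)\frac{[\lambda_k^2]_N}{\widehat\lambda_k^2}h(\widehat\lambda_k)^2-2\frac{[\lambda_k|c_k|^2]_N}{\widehat\lambda_k}h(\widehat\lambda_k)+[|c_k|^2]_N\right].\tag{2}$$

This is the exact loss for a randomly shifted lattice on the circle (see Appendix B.1).

**Wishart model.** Let $r$ be the Stieltjes transform of the probability measure on $[0,\infty)$ that solves the Marchenko–Pastur equation. In terms of $q=1/r$, this equation is

$$z=Z(q):=-q+\frac1N\int\frac{tq}{t+q}\,\mu_\lambda(dt).\tag{3}$$

At $z=-\eta$ it becomes (1), with $q=\eta_{\rm eff}$. Define

$$v=\int\frac{\mu_c(dt)}{t+q},\qquad u=\int\frac{t\,\mu_c(dt)}{t+q},\qquad w=\int\frac{t^2\mu_\lambda(dt)}{t+q}.$$

At $\lambda>0$, these functions are understood as limits from the upper half-plane $\mathbb C_+$. With all integrals over $(0,\infty)$,

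$$2L^{\rm wishart}[h]=\int h^2\frac{|q|^2\,\Im v}{\pi\lambda^2}d\lambda+O_h-2\int h\frac{\Im u}{\pi\lambda}d\lambda+\|f^*\|^2+\frac{\sigma^2}N\int h^2\frac{\Im w}{\pi\lambda^2}d\lambda,\tag{4}$$

where the off-diagonal term is

$$O_h=\iint h(\lambda)h(x)\,\frac{\Im u(x)\,\Im q(\lambda)-\Im u(\lambda)\,\Im q(x)}{\pi^2\lambda x\,(\lambda-x)}\,d\lambda\,dx .\tag{5}$$

VPY arrive at (4) from Gaussian features through random-matrix approximations. Their theorem, like ours, is a statement about (4) itself.

**Naive model.** We write $M=2L^{\rm nmno}[h]=B_0+\sigma^2V_0$, where

$$B_0=\int_{\lambda_{\min}}^1(1-h)^2d\mu_c,\qquad V_0=\frac1N\int_{\lambda_{\min}}^1h^2\,d\mu_\lambda .\tag{6}$$

The integrals run over the $N$ largest eigenvalues. For the Wishart spectrum this means $\lambda_{\min}=(N+1)^{-\nu}$, and for the Circle spectrum they are sums over $\mathcal K_N$. As in VPY's proof, each model is compared with the naive functional of its own spectrum.

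## 4 Equivalence under power-law spectra

### 4.1 The theorem

A sequence $a_N$ has *scale* $s$ if $|a_N|=N^{-s+o(1)}$. Functions $g_N$ have *scaling profile* $S^{(g)}$ if $g_N(\lambda_N)$ has scale $S^{(g)}(s)$ whenever $\lambda_N\in(0,1]$ has scale $s$. The *localization points* of the NMNO are the minimizers on $[0,\nu]$ of

$$\Phi(s)=\Big(1-\frac s\nu+2S^{(h)}(s)\Big)\wedge\Big(\frac\kappa\nu s+2S^{(1-h)}(s)\Big).$$

**Theorem 1** (VPY, Theorem 2). *Suppose that $h$ and $1-h$ have scaling profiles, and that $\log|h|$ and $\log|1-h|$ are Lipschitz functions of $\log\lambda$, uniformly in $N$. If $\nu$ is not a localization point, then for each of $L=L^{\rm circle}$ and $L=L^{\rm wishart}$,*

$$L^{\rm nmno}[h]=L[h]\,(1+o(1)),\qquad N\to\infty.\tag{7}$$

We deduce this from a statement that does not mention scales.

**Theorem 2.** *Conclusion (7) holds for both models under the following conditions.*

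*(A) The profile $h$ is locally Lipschitz, and $|\lambda h'(\lambda)|\le D|h(\lambda)|$ almost everywhere, with $D$ independent of $N$.*

*(B) $h(N^{-\nu})^2=o(M)$.*

Neither theorem requires $h$ to be bounded. Appendix A derives Theorem 1 from Theorem 2. Appendices B and C prove Theorem 2 for the two models.

### 4.2 What the noise makes negligible

Noise keeps $M$ above a multiple of $N^{-\kappa/(\kappa+1)}$, even after division by $H^2$. Crude bounds on the signal errors are therefore enough.

**Lemma 1** (proof in Appendix A). *Under (A) and (B), for either spectrum and every fixed $\gamma>0$,*

$$H^2\int(1\wedge\tau)\,d\mu_c=o(M),\qquad \sup_J\,\tau^{1+\gamma}h^2=o(M).\tag{8}$$

The first quantity will bound the signal errors, and the second the noise errors.

### 4.3 The Wishart functional without cancellations

For $t\in(0,1]$, let $P_t$ be the probability measure on $[0,\infty)$ with

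$$G_{P_t}(z)=-\frac{q(z)}{z\,(t+q(z))}.\tag{9}$$

Its existence is checked in Appendix C.1. It describes how the population direction with eigenvalue $t$ spreads over the empirical spectrum. This is the overlap kernel of Ledoit and Péché (2011); such kernels appear in free probability in Biane (1998). Put

$$P=\int P_t\,\mu_c(dt),\qquad Q=\int P_t\,Q_0(dt),\qquad Q_0(dt)=\frac tN\,\mu_\lambda(dt).$$

Up to normalization, $Q$ is the analogue of the variance measure in Stark et al. (2026). Both $P$ and $Q$ are supported on $\{0\}\cup J$ (Lemma 3), and we set $h(0)=0$.

**Proposition 1** (proof in Appendix C.3). *If $h$ is Lipschitz on $J$, then*

$$2L^{\rm wishart}[h]=\underbrace{\int(1-h)^2dP}_{B}+\underbrace{\iint_{x\ne\lambda}\frac{(h(x)-h(\lambda))^2}{x-\lambda}P(d\lambda)Q(dx)}_{R}+\sigma^2\underbrace{\int_J\frac{h^2}{\lambda}\,dQ}_{V}.\tag{10}$$

The theorem can be read off from (10). When $\tau(t)$ is small, $P_t$ is concentrated near $t$. Replacing $P_t$ by $\delta_t$ for $t\ge\lambda_{\min}$ produces $B_0$ from $B$ and $V_0$ from $V$. The remainder $R$ is small because $Q$ carries a factor $1/N$.

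## 5 Discussion

Theorem 2 imposes no condition on $\log|1-h|$. VPY expected a relaxation of this kind, because their hypothesis excludes gradient flow, $h(\lambda)=1-e^{-T\lambda}$, which they discuss in a separate remark. This profile satisfies (A) with $D=1$. It satisfies (B) whenever $1\le T=o(N^\nu)$: we have $h(N^{-\nu})^2\le(TN^{-\nu})^2$, while (11) at $y=1/T$ gives $M\gtrsim(TN^{-\nu})^{1/\nu}$.

Identity (10) also treats all $\kappa>0$ alike. The $O(N^{-1})$ bound on $O_h$ in VPY's Appendix E.3.2 uses an inequality between scales that requires $\kappa\ge1$. Here $O_h$ is never estimated on its own.

Two limits should be noted. We use (A) for both models, as the hypotheses of Theorem 1 permit, whereas VPY remark that they need the Lipschitz condition only for the Circle model. We also do not address how accurately (4) describes the finite random matrix model.

## A Estimates for the naive model

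For $(N/4)^{-\nu}\le y\le1$, consider the window $[2^{-\nu}y,y]$. In the index variable $\lambda^{-1/\nu}$, it is the interval $[j,2j]$ with $j=y^{-1/\nu}\in[1,N/4]$. So for either spectrum it lies in the range of (6) and has $\mu_\lambda$-mass at least $j/2$. Let $\langle\cdot\rangle_y$ denote the $\mu_\lambda$-average over the window. Keeping only this window in (6) gives

$$M\gtrsim\tau(y)\,\langle h^2\rangle_y+y^{\kappa/\nu}\,\langle(1-h)^2\rangle_y .\tag{11}$$

**Proof of Lemma 1.** By (A), $|h(\lambda)|\asymp|h(y)|$ whenever $\lambda\asymp y$. Every point of $J$ is comparable to some $y$ allowed in (11).

The weight $\tau(y)$ decreases and the weight $y^{\kappa/\nu}$ increases. They meet at $y=N^{-\nu/(\kappa+1)}$, where both equal $m=N^{-\kappa/(\kappa+1)}$. At that point, $h^2+(1-h)^2\ge\frac12$ gives $M\gtrsim m$. At any $y$, one of the weights is at least $m$, so one of the two averages is $O(M/m)$. Since $h^2\le2+2(1-h)^2$, in either case $\langle h^2\rangle_y\lesssim M/m$. Hence $H^2\lesssim M/m$.

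Now choose $\theta$ with $\frac\kappa{\kappa+1}<\theta<\kappa\wedge1$. The first claim follows from

$$\int(1\wedge\tau)\,d\mu_c\le N^{-\theta}\int t^{-\theta/\nu}\mu_c(dt)\lesssim N^{-\theta}=o(m).$$

For the second claim, (11) gives $\tau h^2\lesssim M$ on $J$. Fix $\epsilon>0$. Where $\tau\le\epsilon$, we get $\tau^{1+\gamma}h^2\lesssim\epsilon^\gamma M$. On the rest of $J$, we have $c_0\le N^\nu\lambda\le\epsilon^{-\nu}$, so $\tau^{1+\gamma}h^2=o(M)$ uniformly by (A) and (B). Let $\epsilon\to0$. ∎

**Theorem 2 implies Theorem 1.** Under the hypotheses of Theorem 1, $2h=1+|h|^2-|1-h|^2$ is continuous and never zero. So $h$ has constant sign, and the Lipschitz bound on $\log|h|$ is (A).

Since $\nu$ does not minimize $\Phi$, there is $s\in[0,\nu)$ with $\Phi(s)<\Phi(\nu)\le2S^{(h)}(\nu)$. Apply (11) at $y=N^{-s}$. By the Lipschitz hypotheses, the two averages are comparable to the values at $y$, so $M\ge N^{-\Phi(s)+o(1)}$. As $h(N^{-\nu})^2=N^{-2S^{(h)}(\nu)+o(1)}$, condition (B) follows. ∎

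## B Circle model

### B.1 Loss functional

For completeness, we recall VPY's derivation of (2). Here $K(x,x')=\sum_l\lambda_le^{il(x-x')}$, $f^*(x)=\sum_lc_le^{ilx}$ and $x_j=\omega+2\pi j/N$, with $\omega$ uniform on the circle.

The vector $(e^{ilx_j})_j$ is an eigenvector of $\mathbf K/N$ with eigenvalue $\widehat\lambda_l$. Thus the $l$-th Fourier coefficient of $\widehat f$ is $a_lY_l$, where

$$a_l=\frac{\lambda_l}{\widehat\lambda_l}h(\widehat\lambda_l),\qquad Y_l=\frac1N\sum_jy_je^{-ilx_j}=\sum_nc_{l+Nn}e^{iNn\omega}+\frac\sigma N\sum_j\varepsilon_je^{-ilx_j}.$$

We have $\mathbb EY_l=c_l$ and $\mathbb E|Y_l|^2=[|c_l|^2]_N+\sigma^2/N$. Expanding $\mathbb E|a_lY_l-c_l|^2$ and summing over each residue class modulo $N$ gives (2).

### B.2 Proof of Theorem 2

Let $k\in\mathcal K_N$ and $\tau_k=\tau(\lambda_k)=(|k|+1)/N\le1$. We start from the same aliasing estimate as VPY. Since $|k+Nn|\ge N|n|/2$ for $n\neq0$, every fixed $\alpha>1$ satisfies

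$$\big[(|k|+1)^{-\alpha}\big]_N=(|k|+1)^{-\alpha}\big(1+O(\tau_k^\alpha)\big).$$

This applies to every bracket in (2). In particular $\widehat\lambda_k=\lambda_k(1+O(\tau_k^\nu))$, so (A) gives $h(\widehat\lambda_k)=h(\lambda_k)(1+O(\tau_k^\nu))$. The $k$-th summand of (2) is therefore

$$\frac{\sigma^2}Nh(\lambda_k)^2\big(1+O(\tau_k^\nu)\big)+|c_k|^2\Big((1-h(\lambda_k))^2+O(H^2\tau_k)\Big).$$

Summing over $k$ and applying Lemma 1 with $\gamma=\nu-1$, we get

$$|2L^{\rm circle}[h]-M|\lesssim\sup_J\tau^\nu h^2+H^2\int(1\wedge\tau)\,d\mu_c=o(M).\qquad∎$$

## C Wishart model

We use two classical facts about Stieltjes transforms (see the appendix of Krein and Nudelman, 1977).

- *Representation.* Suppose that $G$ is analytic off $[0,\infty)$, maps $\mathbb C_+$ into itself, is positive on $(-\infty,0)$, and satisfies $yG(-y)\to1$ as $y\to\infty$. Then $G$ is the transform of a probability measure on $[0,\infty)$.
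- *Inversion.* If $G_m$ extends continuously from $\mathbb C_+$ to an open real interval, then $m$ has density $\Im G_m/\pi$ there.

Put $\Delta(\lambda,x)=|\lambda-x|/(\lambda+x)$. Under (A),

$$|h(\lambda)-h(x)|\lesssim H\,\Delta(\lambda,x)\qquad\text{for distinct }\lambda,x\in\{0\}\cup J.\tag{12}$$

Indeed, if the points are within a factor 2 of each other, the left side is at most $DH|\log(\lambda/x)|$. Otherwise $\Delta\ge1/3$.

### C.1 The kernel $P_t$

The right side of (9) equals $-1/(z+tzr(z))$. Since $r$ is the transform of a probability measure on $[0,\infty)$, we have $\Im(zr(z))\ge0$ on $\mathbb C_+$. Also, $q_y:=q(-y)$ satisfies $q_y\ge y$ for $y>0$, and $q_y/y\to1$ as $y\to\infty$. The representation theorem therefore gives $P_t$. Its mean is $t$, because

$$\int\frac{y\lambda}{\lambda+y}P_t(d\lambda)=y\big(1-yG_{P_t}(-y)\big)=\frac{ty}{t+q_y}\longrightarrow t .$$

On the negative axis, (3) reads

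$$1-\frac y{q_y}=\frac1{N\nu}\int_0^1\frac{t^{-1/\nu}\,dt}{t+q_y}\lesssim\tau(q_y)\le\tau(y),\tag{13}$$

where the estimate follows by extending the integral to $(0,\infty)$ and rescaling.

**Lemma 2.** *For $0<t\le1$,*

$$\int\Delta(\lambda,t)^2P_t(d\lambda)\lesssim1\wedge\tau(t).\tag{14}$$

*For $y\ge\lambda_-$,*

$$P_t([0,y])\lesssim\frac y{t+y},\qquad G_Q(-y)\lesssim\tau(y).\tag{15}$$

*Proof.* We have

$$\Delta(\lambda,t)^2\le\frac{(\lambda-t)^2}{t(\lambda+t)}=\frac\lambda t-3+\frac{4t}{\lambda+t}.$$

The $P_t$-integral of the right side is $-2+4q_t/(t+q_t)\le2(1-t/q_t)$. So (14) follows from (13).

By (13), either $q_y\le2y$ or $\tau(q_y)\gtrsim1$, and in the second case $q_y\lesssim N^{-\nu}$. Hence $q_y\lesssim y$ for $y\ge\lambda_-$, and

$$G_{P_t}(-y)=\frac{q_y}{y(t+q_y)}\lesssim\frac1{t+y}.$$

The first bound in (15) follows because $P_t([0,y])\le2yG_{P_t}(-y)$. Integrating against $Q_0(dt)$, as in (13), gives the second. ∎

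### C.2 Boundary values

Integrating (9) and using (3), we obtain

$$G_Q=-1-\frac qz=\frac{w-\int t\,\mu_\lambda(dt)}{Nz},\qquad G_P=(1+G_Q)\,v=\frac{u-\|f^*\|^2}z .\tag{16}$$

On the positive axis we need only qualitative regularity and a rough location of the support. Both come from the imaginary part of (3), in the manner of Silverstein and Choi (1995).

**Lemma 3.** *For each $N$, the functions $q,u,v,w$ extend continuously from $\mathbb C_+$ to $(0,\infty)$ and are locally Hölder there. For a suitable $c_0(\nu)$ and large $N$, they are real on $(0,\infty)\setminus J$. Consequently $P$ and $Q$ are supported on $\{0\}\cup J$, and their densities on $(0,\infty)$ are*

$$P'=\frac{\Im u}{\pi\lambda},\qquad Q'=-\frac{\Im q}{\pi\lambda}=\frac{\Im w}{\pi N\lambda}.\tag{17}$$

*Proof.* The imaginary part of (3) is

$$\Im z=-\Im q\,\big(1-I(q)\big),\qquad I(q)=\frac1N\int\frac{t^2\mu_\lambda(dt)}{|t+q|^2}.$$

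On $\mathbb C_+$ we have $\Im q<0$, so $q$ takes values in $\{I\le1\}$. This set is closed by Fatou's lemma. It avoids $[-1,0]$, where $I=\infty$.

Off $[-1,0]$, the function $Z$ is analytic, and $Z(q)=-q+O(1)$ at infinity. So as $z\to\lambda$, $q(z)$ stays bounded, and its limit points form a connected subset of the discrete set $Z^{-1}(\lambda)$. Thus $q$ extends continuously. Near $q(\lambda)$, the function $Z-\lambda$ is an integer power of a conformal map, so its inverse branch $q$ is Hölder. The functions $u,v,w$ depend analytically on $q\notin[-1,0]$ and are real when $q$ is real.

Now suppose $\Im q(\lambda)\ne0$, so that $I(q)=1$. Dividing (3) by $q$ and taking imaginary parts gives

$$\lambda=\int\Big|\frac q{t+q}\Big|^2Q_0(dt).$$

Since $|q/(t+q)|^2\le2+2t^2/|t+q|^2$ and $t\le1$, we get $\lambda\le\frac2{(\nu-1)N}+2I(q)\le3$.

For the lower bound, $1=I(q)\ge\mu_\lambda(\{t\ge|q|\})/(4N)$ forces $|q|\ge a:=(4N+1)^{-\nu}$. Then $|q/(t+q)|\ge\frac12$ for $t\le a$, so

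$$\lambda\ge\tfrac14Q_0([0,a])=\frac{a^{1-1/\nu}}{4(\nu-1)N}\ge c_0N^{-\nu}$$

for a suitable $c_0(\nu)$. The remaining claims follow from (16) by inversion. ∎

### C.3 Loss functional: proof of Proposition 1

By (17), the last three terms of (4) add up to $\int(1-2h)\,dP+\sigma^2V$, and

$$O_h=\iint_{J\times J}h(\lambda)h(x)\,\frac{P'(\lambda)Q'(x)-P'(x)Q'(\lambda)}{\lambda-x}\,d\lambda\,dx .$$

This integral converges absolutely because the densities are Hölder. We may therefore replace $1/(\lambda-x)$ by the antisymmetric kernel $k_\epsilon=(\lambda-x)/((\lambda-x)^2+\epsilon^2)$ and let $\epsilon\downarrow0$. Since $h(0)=0$,

$$O_h=\lim_{\epsilon\downarrow0}\iint2h(\lambda)h(x)\,k_\epsilon\,P(d\lambda)Q(dx),$$

where the atoms at zero are included. Substitute

$$2h(\lambda)h(x)=h(\lambda)^2+h(x)^2-(h(x)-h(\lambda))^2 .$$

The last term contributes $R$, by bounded convergence. For the first two, note that

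$$\int k_\epsilon\,Q(dx)=-\Re G_Q(\lambda+i\epsilon),\qquad\int k_\epsilon\,P(d\lambda)=\Re G_P(x+i\epsilon).$$

Both converge uniformly on $J$ by Lemma 3. Hence

$$O_h=R+\int_Jh^2\big(Q'\,\Re G_P-P'\,\Re G_Q\big)d\lambda=R+\frac1\pi\int_Jh^2\,\Im\big(G_Q\overline{G_P}\big)d\lambda .$$

By (16), $G_Q\overline{G_P}=|1+G_Q|^2\,\overline v-\overline{G_P}$ and $|1+G_Q|=|q|/\lambda$. Therefore

$$O_h=R-\int h^2\frac{|q|^2\,\Im v}{\pi\lambda^2}d\lambda+\int h^2\,dP .$$

The middle term cancels the first term of (4), and what remains is (10). ∎

### C.4 Proof of Theorem 2

We show that $B-B_0$, $R$ and $V-V_0$ are all $o(M)$.

**Signal term.** In $L^2(\mu_c(dt)P_t(d\lambda))$, the functions $1-h(\lambda)$ and $(1-h(t))\mathbf 1_{t\ge\lambda_{\min}}$ have squared norms $B$ and $B_0$. For $t\ge\lambda_{\min}$, they differ by $O(H\Delta(\lambda,t))$, by (12). For $t<\lambda_{\min}$, they differ by at most $H$, and there $\tau(t)\ge1$. The triangle inequality, (14) and Lemma 1 give

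$$\big(\sqrt B-\sqrt{B_0}\big)^2\lesssim H^2\int(1\wedge\tau)\,d\mu_c=o(M).$$

Since $B_0\le M$, it follows that $B-B_0=o(M)$.

**Remainder.** Distinct points of $\{0\}\cup J$ satisfy $\lambda+x\ge\lambda_-$. By (12), the integrand of $R$ is thus $O\big(H^2/(x+\lambda+\lambda_-)\big)$. Integrating in $x$ and using (15) gives

$$|R|\lesssim H^2\iint\tau(\lambda+\lambda_-)\,P_t(d\lambda)\,\mu_c(dt).$$

Considering the cases $\lambda\ge t/2$ and $\lambda<t/2$ shows that $\tau(\lambda+\lambda_-)\lesssim(1\wedge\tau(t))+\Delta(\lambda,t)^2$. So (14) and Lemma 1 give $R=o(M)$.

**Noise term.** We compare the distribution functions of $Q$ and $Q_0$. For $y\in J$, let

$$F(y)=(Q-Q_0)([0,y])=\frac1\nu\int_0^1\big(P_t([0,y])-\mathbf 1_{t\le y}\big)\,\tau(t)\,dt .$$

Up to sign, the bracket is the $P_t$-probability of falling on the opposite side of $y$ from $t$. On that event $\Delta(\lambda,t)\ge\Delta(y,t)$. By (14) and Chebyshev's inequality, the bracket is $O(\tau(t)/\Delta(y,t)^2)$. It is also $O(y/(t+y))$: this is trivial for $t\le y$ and follows from (15) for $t>y$.

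Fix $0<\gamma<\min(\nu-1,\frac12,\frac1\nu)$. Take the geometric mean of these two bounds with weights $\gamma$ and $1-\gamma$, and substitute $t=y\xi$:

$$|F(y)|\lesssim y\,\tau(y)^{1+\gamma}\int_0^\infty\frac{\xi^{-(1+\gamma)/\nu}\,d\xi}{\Delta(\xi,1)^{2\gamma}(1+\xi)^{1-\gamma}}\lesssim y\,\tau(y)^{1+\gamma}.$$

The three restrictions on $\gamma$ ensure convergence at $0$, $1$ and $\infty$, respectively.

The measures $Q$ and $Q_0$ have equal mass, so $F(3)=0$. By (A), $|(h^2/\lambda)'|\lesssim h^2/\lambda^2$. Integration by parts now gives

$$\Big|\int_J\frac{h^2}\lambda\,d(Q-Q_0)\Big|\lesssim h(\lambda_-)^2+\int_Jh^2\tau^{1+\gamma}\frac{dy}y\lesssim\sup_J\tau^{1+\gamma/2}h^2=o(M).$$

Here we used $\tau(\lambda_-)\asymp1$, the bound $\int_J\tau^{\gamma/2}\,dy/y\lesssim1$, and Lemma 1. Finally, by (A) and (B),

$$0\le\int_J\frac{h^2}\lambda\,dQ_0-V_0=\frac1N\int_{\lambda_-}^{\lambda_{\min}}h^2\,d\mu_\lambda\lesssim h(N^{-\nu})^2=o(M).$$

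Thus $V-V_0=o(M)$, and (10) yields $2L^{\rm wishart}[h]=M+o(M)$. ∎
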